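# A Short Proof of the Existence of Moment Generating Functions for the Information Matrix Ridge Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Ibrahim (2009) proposed the Information Matrix Ridge (IMR) prior for generalized linear models in which the number of covariates $p$ exceeds the sample size $n$. Their main theorem, for known dispersion, a positive ridge parameter and a design of rank $n$, states that the prior moment generating function (MGF) exists if a certain one-dimensional integral is finite. This note proves that theorem by one linear change of variables and one matrix inequality, with no expansion of the determinant. The proof allows arbitrary values of the constants in the integral, and shows that the MGF is finite everywhere. Under the same assumptions on the dispersion, ridge parameter and design, reversing the inequality gives a necessary and sufficient condition. As an application, the MGF exists for the inverse Gaussian model with canonical link, a case left undecided in the original article.

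**Keywords:** Fisher information; Generalized linear model; Loewner order; Moment generating function; Ridge prior

## 1 Introduction

When a regression model has more coefficients than observations, the likelihood is constant along some directions of the parameter space, and inference in those directions rests on the prior. One then needs to know that the prior is proper and has moments. A criterion for this is most useful if it (i) involves only one-dimensional integrals, (ii) has no auxiliary constants to be tuned, and (iii) can be justified by a short argument.

Several priors for generalized linear models (GLMs) are built from the Fisher information $I(\beta)$. Ibrahim and Laud (1991) gave one-dimensional conditions for the existence of MGFs under Jeffreys' prior, by expanding $\det I(\beta)$ with the Cauchy–Binet formula. Sabanés Bové and Held (2011) extended the g-prior of Zellner (1986) to GLMs by evaluating the information at a fixed point, and Baragatti and Pommeret (2012) studied a g-prior with a ridge parameter. These last two priors are Gaussian given their hyperparameters. The IMR prior of Gupta and Ibrahim (2009), hereafter GI, is

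$$
\pi_{IMR}(\beta)\propto \det\{I(\beta)+\lambda I_p\}^{1/2}\exp\Big\{-\frac{1}{2c_0}(\beta-\mu_0)'\{I(\beta)+\lambda I_p\}(\beta-\mu_0)\Big\}. \tag{1.1}
$$

Here the matrix varies with $\beta$ and may be unbounded, so even propriety requires proof. The main existence result for (1.1) is Theorem 1 of GI.

The proof given here rests on two observations. First, in coordinates that include the linear predictors, the information is diagonal and the ridge is a constant matrix. Bounding that matrix by multiples of the identity bounds the prior by a product of functions of one variable. Second, away from the prior location, a large information weight loses more in the exponent than it gains in the determinant. Only a local condition remains to be checked.

Two devices are taken from GI, where they appear in the statement of the theorem: completing the design to a square matrix, and integrating on the canonical scale. Bounding an information matrix in the Loewner order is also standard. For example, Waite (2018, Lemma 3) replaces all the weights by the smallest or largest one, whereas here the weights are kept and only the ridge is replaced. The extension to linearly dependent rows uses the Cauchy–Binet idea of Ibrahim and Laud (1991), but the main theorem does not need it. I know of no proof of that theorem other than GI's. Theirs is in an online supplement that I have not seen, so the comparisons below refer to the printed article. No result of GI is assumed.

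Section 2 fixes notation, Section 3 states the results, and the Appendices contain the proofs. The whole proof of the main theorem is Appendix A.

## 2 IMR Priors for Generalized Linear Models

Let $X$ be an $n\times p$ matrix with rows $x_i'$. As in GI, the dispersion is known, and it and the sampling weights are set to one. The responses are independent, with densities

$$
p(y_i\mid\beta)=\exp\{y_i\theta_i-b(\theta_i)\},\qquad \theta_i=\theta(x_i'\beta), \tag{2.1}
$$

relative to a measure $\nu$, so that $e^{b(r)}=\int e^{rz}\,\nu(dz)$. The link $\theta(\cdot)$ is a strictly monotone, continuously differentiable map from an open interval $H$ into the interior of the natural parameter space. The parameter set

$$
B=\{\beta: x_i'\beta\in H,\ i=1,\dots,n\}
$$

is open. It is assumed nonempty, which is automatic if $\operatorname{rank}(X)=n$.

Define the information weight

$$
\omega(\eta)=b''(\theta(\eta))\Big(\frac{d\theta}{d\eta}\Big)^2\quad(\eta\in H),\qquad \omega(\eta)=0\quad(\eta\notin H). \tag{2.2}
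$$

It is nonnegative, and continuous on $H$. On $B$ the Fisher information is $I(\beta)=\sum_i\omega(x_i'\beta)x_ix_i'$. Fix $c_0>0$, $\mu_0\in\mathbb R^p$ and $\lambda\ge0$. For every $\beta\in\mathbb R^p$, put

$$
P(\beta)=\lambda I_p+\sum_{i=1}^n\omega(x_i'\beta)x_ix_i',\qquad
k(\beta)=\det P(\beta)^{1/2}\exp\Big\{-\frac{(\beta-\mu_0)'P(\beta)(\beta-\mu_0)}{2c_0}\Big\}. \tag{2.3}
$$

The IMR prior is proportional to $k$ on $B$ and vanishes elsewhere. The case $\lambda=0$ is GI's Information Matrix (IM) prior.

If $\lambda>0$, then $k>0$. The prior is therefore proper, with an MGF that is finite on all of $\mathbb R^p$, whenever

$$
\int_{\mathbb R^p}e^{t'\beta}k(\beta)\,d\beta<\infty\qquad\text{for every }t\in\mathbb R^p. \tag{2.4}
$$

Throughout, $m_i=x_i'\mu_0$. For symmetric matrices, $C\preceq D$ means that $D-C$ is nonnegative definite. If $0\preceq C\preceq D$, then $\det C\le\det D$ (Horn and Johnson (2013, Section 7.7)).

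## 3 MGF Existence under the IMR Prior

### 3.1 Sufficient conditions for the prior MGF

**Theorem 1.** *Let $\lambda>0$ and $\operatorname{rank}(X)=n\le p$. Suppose that, for some real numbers $M$ and $\tau$,*

$$
\int_{\theta(H)}\exp\Big\{-\frac{\lambda M}{2c_0}[\theta^{-1}(r)]^2+\tau\,\theta^{-1}(r)\Big\}\,b''(r)^{1/2}\,dr<\infty. \tag{3.1}
$$

*Then (2.4) holds. Thus the IMR prior is proper and its MGF is finite on $\mathbb R^p$.*

Condition (3.1) is condition (3.3) of GI. They take $\tau$ near zero, and tie $M$ to the determinant of a square completion of $X$. Since any single pair $(M,\tau)$ suffices here, Theorem 1 contains their theorem however these constants are chosen.

The next two statements recover GI's Corollary 1.2, which concerns $p<n$.

**Corollary 1.1.** *If $\lambda>0$, the conclusion of Theorem 1 holds under (3.1) for every $n$ and $p$, and for $X$ of any rank.*

**Corollary 1.2.** *Let $\lambda=0$, and let $I(\beta)$ be nonsingular on $B$. If (3.1) holds for all $\tau$ in a neighborhood of zero, then the IM prior is proper and its MGF is finite in a neighborhood of zero.*

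### 3.2 A necessary and sufficient condition

For $i=1,\dots,n$, define

$$
J_i=\int_{-1}^{1}\omega(m_i+v)^{1/2}\exp\Big\{-\frac{\omega(m_i+v)\,v^2}{2c_0}\Big\}\,dv. \tag{3.2}
$$

**Theorem 2.** *Let $\lambda>0$ and $\operatorname{rank}(X)=n\le p$. The following are equivalent:*

*(a) the IMR prior is proper;*

*(b) the IMR prior is proper and its MGF is finite on $\mathbb R^p$;*

*(c) $J_i<\infty$ for $i=1,\dots,n$.*

**Corollary 2.1.** *If $\lambda>0$, then (c) implies (b) for $X$ of any size and rank. Moreover, (c) holds whenever no $m_i$ is an endpoint of $H$.*

### 3.3 Existence of the posterior MGF

Call a response value $y$ *regular* if $\nu([y,\infty))>0$ and $\nu((-\infty,y])>0$. Every atom of $\nu$ is regular, as is every interior point of the convex hull of its support. The other values form a set of probability zero under (2.1).

**Theorem 3.** *Suppose that the IMR prior is proper with MGF finite on $\mathbb R^p$, and that $y_1,\dots,y_n$ are regular. Then the posterior is proper and its MGF is finite on $\mathbb R^p$.*

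For regular responses, the additional integral condition in Theorem 3 of GI is therefore unnecessary.

### 3.4 Specific models

**Theorem 4.** *Let $\lambda>0$.*

*(i) If $H=\mathbb R$, the IMR prior is proper and its MGF is finite on $\mathbb R^p$, for every $X$ and $\mu_0$.*

*(ii) Let $\operatorname{rank}(X)=n$ and $\mu_0=0$. Suppose that $H$ is a half-line with endpoint zero, and that $\omega(\eta)=\kappa|\eta|^{-\alpha}$ on $H$, with $\kappa>0$. If $\alpha\ne2$, the prior is proper and its MGF is finite on $\mathbb R^p$. If $\alpha=2$, the prior is improper.*

Part (i) includes binomial regression with the logit, probit or complementary log-log link, and Poisson and gamma regression with the log link. Under the assumptions of part (ii), formula (2.2) gives the following.

| Model and link | $b(r)$ | $\theta(\eta)$ | $\omega(\eta)$ on $H$ | Prior MGF |
|---|---|---|---|---|
| Poisson, identity | $e^r$ | $\log\eta$ | $\eta^{-1}$ | exists |
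| Inverse Gaussian, canonical | $-(-2r)^{1/2}$ | $\eta$ | $(-2\eta)^{-3/2}$ | exists |
| Gamma, canonical | $-\log(-r)$ | $\eta$ | $\eta^{-2}$ | prior improper |
| Inverse Gaussian, identity | $-(-2r)^{1/2}$ | $-1/(2\eta^2)$ | $\eta^{-3}$ | exists |

The first and third rows agree with GI's conclusions about the prior. Their Theorem 4(iii) leaves the second row undecided, and reports that the sufficient condition fails there. In fact $b''(r)^{1/2}=(-2r)^{-3/4}$ is integrable at zero, so (3.1) holds for every $M>0$.

In the last row $\omega^{1/2}$ is not integrable at zero, so (3.1) fails for all $M$ and $\tau$. Hence (3.1) is not a necessary condition.

## 4 Discussion

With a positive ridge parameter, the tails of the link and variance functions have no bearing on whether the prior MGF exists. The only possible obstruction is a singularity of $\omega$ at one of the prior locations $x_i'\mu_0$, and choosing $\mu_0\in B$ removes it. This explains why the constants $M$ and $\tau$ in (3.1) are immaterial when $\lambda>0$.

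The proof of Theorem 1 uses the fact that the $i$th weight depends on $\beta$ only through $x_i'\beta$. Known dispersion and sampling weights multiply each information weight by a positive constant, so they leave that proof unchanged. Unknown dispersion is not treated here, and the necessity of condition (c) is claimed only for designs of full row rank.

## Appendix A: Proof of Theorem 1

*Step 1: the hypothesis.* The substitution $r=\theta(\eta)$ turns (3.1) into

$$
\int_{\mathbb R}\exp\{-\lambda M\eta^2/(2c_0)+\tau\eta\}\,\omega(\eta)^{1/2}\,d\eta<\infty .
$$

The exponential factor has a positive lower bound on each bounded interval, so $\omega^{1/2}$ is integrable on each bounded interval.

*Step 2: a product bound.* Append $p-n$ rows to $X$ to obtain a nonsingular matrix $Z$, and set $u=Z(\beta-\mu_0)$. Let $w_i(v)=\omega(m_i+v)$ for $i\le n$, and $w_i=0$ for $i>n$. Then

$$
P(\beta)=Z'(W+G)Z,\qquad W=\operatorname{diag}\{w_1(u_1),\dots,w_p(u_p)\},\qquad G=\lambda(ZZ')^{-1}.
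$$

If $a>0$ and $A$ are the smallest and largest eigenvalues of the constant matrix $G$, then

$$
W+aI_p\preceq W+G\preceq W+AI_p. \tag{A.1}
$$

Fix $t\in\mathbb R^p$ and put $s=(Z')^{-1}t$. The factor $|\det Z|$ in $\det P(\beta)^{1/2}$ cancels the Jacobian. Applying the upper bound of (A.1) in the determinant and the lower bound in the exponent gives

$$
\begin{aligned}
\int_{\mathbb R^p} e^{t'(\beta-\mu_0)}k(\beta)\,d\beta
&=\int_{\mathbb R^p}\det(W+G)^{1/2}\exp\Big\{s'u-\frac{u'(W+G)u}{2c_0}\Big\}du\\
&\le\prod_{i=1}^p\int_{\mathbb R}g_i(v)\,e^{s_iv-av^2/(2c_0)}\,dv,
\end{aligned} \tag{A.2}
$$

where $g_i(v)=\{A+w_i(v)\}^{1/2}e^{-w_i(v)v^2/(2c_0)}$.

*Step 3: each factor is finite.* On $|v|\le1$ we have $g_i\le A^{1/2}+w_i^{1/2}$, which is integrable by Step 1. On $|v|>1$, the inequality $xe^{-x}\le1$ gives

$$
g_i^2\le A+w_ie^{-w_i/c_0}\le A+c_0 .
$$

The function $e^{s_iv-av^2/(2c_0)}$ is both bounded and integrable on $\mathbb R$. Every factor in (A.2) is therefore finite, which proves (2.4). ∎

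## Appendix B: Proofs of Corollaries 1.1 and 1.2

Let $\mathcal S$ be the collection of sets $S\subseteq\{1,\dots,n\}$ for which $\{x_i:i\in S\}$ is a basis of the row space of $X$. Define $P_S$ and $k_S$ by (2.3), using only the rows in $S$. We claim that, for any $\lambda\ge0$,

$$
k(\beta)\le\sum_{S\in\mathcal S}k_S(\beta)\qquad(\beta\in\mathbb R^p). \tag{B.1}
$$

Write $P=\sum_{j=1}^{n+p}d_jz_jz_j'$. Here $z_1,\dots,z_n$ are $x_1,\dots,x_n$, with weights $d_i=\omega(x_i'\beta)$, and the remaining $z_j$ are the standard basis vectors, with weight $\lambda$. The Cauchy–Binet formula states that

$$
\det P=\sum_{|T|=p}\{\det(z_j:j\in T)\}^2\prod_{j\in T}d_j .
$$

All terms are nonnegative. In a nonzero term, the rows indexed by $T\cap\{1,\dots,n\}$ are linearly independent, so this index set lies in some $S\in\mathcal S$. The same term then occurs in the expansion of $\det P_S$. Hence $\det P\le\sum_S\det P_S$, and so $(\det P)^{1/2}\le\sum_S(\det P_S)^{1/2}$. Since also $P_S\preceq P$ for every $S$, (B.1) follows.

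*Corollary 1.1.* Each $k_S$ satisfies (2.4) by Theorem 1. (If $X=0$, then $S$ is empty and $k_S$ is a Gaussian kernel.) By (B.1), $k$ satisfies (2.4). ∎

*Corollary 1.2.* This is the argument of Ibrahim and Laud (1991). Now $\operatorname{rank}(X)=p$, so each submatrix $X_S$ is square and nonsingular. Bound the exponential in $k_S$ by one and substitute $\eta=X_S\beta$. With $s=(X_S')^{-1}t$,

$$
\int_{\mathbb R^p} e^{t'\beta}k_S(\beta)\,d\beta\le\prod_{j=1}^p\int_{\mathbb R}e^{s_j\eta}\,\omega(\eta)^{1/2}\,d\eta .
$$

Each factor is the integral (3.1) with $\lambda=0$ and $\tau=s_j$. Since $\mathcal S$ is finite, all these factors are finite for $t$ in a neighborhood of zero, and (B.1) applies. Finally, $k>0$ on $B$, so the normalizing constant is positive. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2.1

*Theorem 2.* We use the notation of Appendix A. There, (3.1) served only to make $g_i$ integrable on $[-1,1]$. Condition (c) does this too, because

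$$
g_i(v)\le A^{1/2}+w_i(v)^{1/2}e^{-w_i(v)v^2/(2c_0)}.
$$

Thus (c) implies (2.4), and hence (b). Clearly (b) implies (a).

Assume (a). In the coordinates $u$, the set $B$ is $\prod_{i=1}^pH_i$, where $H_i=H-m_i$ for $i\le n$ and $H_i=\mathbb R$ otherwise. Exchanging the roles of the two bounds in (A.1) gives

$$
\infty>\int_Bk(\beta)\,d\beta\ \ge\ \prod_{i=1}^p\int_{H_i}\{a+w_i(v)\}^{1/2}\exp\Big\{-\frac{\{A+w_i(v)\}v^2}{2c_0}\Big\}dv .
$$

Every factor is positive, so every factor is finite. For $i\le n$, the function $w_i$ vanishes outside $H_i$, so the $i$th factor is at least $e^{-A/(2c_0)}J_i$. This proves (c). ∎

*Corollary 2.1.* Under (c), each $k_S$ satisfies (2.4) by the first part of the preceding proof. The first assertion then follows from (B.1).

If $m_i$ is not an endpoint of $H$, then $\omega$ is either continuous near $m_i$ or zero near $m_i$. The integrand of $J_i$ is therefore bounded near $v=0$. For $v\neq0$ it is at most $c_0^{1/2}/|v|$, again because $xe^{-x}\le1$. It is thus bounded on $[-1,1]$, and $J_i<\infty$. ∎

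## Appendix D: Proofs of Theorems 3 and 4

*Theorem 3.* Restrict the integral $e^{b(r)}=\int e^{rz}\nu(dz)$ to $z\ge y$ if $r\ge0$, and to $z\le y$ if $r<0$. For regular $y$, this gives

$$
e^{yr-b(r)}\le\frac{1}{\min\{\nu([y,\infty)),\ \nu((-\infty,y])\}}<\infty
$$

uniformly in $r$. The likelihood is therefore positive and bounded on $B$. The posterior is then proper, and its density is at most a constant multiple of the prior density. ∎

*Theorem 4.* Part (i) follows from Corollary 2.1, since $\mathbb R$ has no endpoints. In part (ii),

$$
J_i=\kappa^{1/2}\int_0^1v^{-\alpha/2}\exp\{-\kappa v^{2-\alpha}/(2c_0)\}\,dv .
$$

If $\alpha<2$, the integrand is at most the integrable function $v^{-\alpha/2}$. If $\alpha>2$, it is continuous on $(0,1]$ and tends to zero as $v\downarrow0$. If $\alpha=2$, it is a positive multiple of $1/v$. Theorem 2 completes the proof. ∎
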